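# Stochastic Rewards, Adversarial Constraints: The Optimal Best-of-Both-Worlds Competitive Ratio in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in episodic *constrained Markov decision processes* (CMDPs) with long-term constraints. Under adversarial constraints, known *best-of-both-worlds* algorithms collect a fraction $\gamma/(1+\gamma)$ of the optimal feasible reward, where $\gamma$ is the Slater margin divided by the episode length. The fraction is the same for stochastic and adversarial rewards. We ask whether stochastic rewards allow a better one, and we answer exactly. With one adversarial constraint and any number of stochastic ones, the optimal fraction is $1-(1+\sqrt\gamma)^{-2}$, which is about $2\sqrt\gamma$ for small margins. With two or more adversarial constraints, no best-of-both-worlds algorithm beats $\gamma/(1+\gamma)$. We also determine the optimal fraction for every intermediate degree of reward stationarity. A single algorithm attains all these fractions, with $\tilde{\mathcal O}(\sqrt T)$ additive loss and violation, and has no regret under stochastic constraints. It uses bandit feedback and knows neither the transitions, nor the margin, nor which constraints are adversarial.

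## 1 Introduction

Constrained MDPs (Altman, 1999) model an agent that maximizes reward while keeping some costs under control. In the online problem with *long-term* constraints, the agent may exceed a cost limit in single episodes, provided that the total excess is sublinear in the number of episodes $T$. Its reward is compared with that of the best policy that is feasible on average.

When costs are adversarial, this baseline cannot be matched (Mannor et al., 2009), so one aims at a fraction of it, called the *competitive ratio*. Germano et al. (2023) gave the first best-of-both-worlds algorithm for CMDPs. It has no regret under stochastic constraints. Under adversarial constraints its ratio is
$$\beta:=\frac{\rho}{L+\rho}=\frac{\gamma}{1+\gamma},$$
where $L$ is the episode length, $\rho$ is the Slater margin, and $\gamma:=\rho/L$.

Their theorem on adversarial constraints has two cases, for adversarial and for stochastic rewards, and both give the ratio $\beta$. The second case is a natural one: a bidder's values may be stable while competitors move its costs. The ratio $\beta$ is known to be tight against the *unconstrained* optimum (Bernasconi et al., 2024), but that does not settle the following question.

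> *What fraction of the best feasible policy's reward can be guaranteed when the adversary controls only the constraints?*

We answer it for every degree of reward stationarity. Let $\sigma\in[0,1]$ be the ratio between the smallest and the largest expected episode reward of the optimal policy, so that stochastic rewards give $\sigma=1$. Define
$$
\alpha(\gamma,\sigma):=\begin{cases}
1-\dfrac{1}{(1+\sqrt{\gamma\sigma})^2}&\text{if }\sigma\ge\gamma,\\[3mm]
1-\dfrac{1}{(1+\gamma)(1+\sigma)}&\text{if }\sigma<\gamma.
\end{cases}\tag{1}
$$
We prove that the optimal ratio of a best-of-both-worlds algorithm is **exactly $\alpha(\gamma,\sigma)$ with one adversarial constraint**, and **exactly $\beta$ with two or more**. For example, with stochastic rewards, one adversarial constraint and $\gamma=0.01$, the guarantee rises from under $1\%$ of the optimum to over $17\%$. The gap between orders $\sqrt\gamma$ and $\gamma$ persists for algorithms that know $\rho$ and need not perform well on stochastic instances.

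The ratio $\beta$ comes from comparing the learner with a fixed mixture of the optimal policy and a safe one. We instead let the mixture depend on the current Lagrange multiplier. If the weight on the optimal policy is inversely proportional to the multiplier, that policy's costs enter the Lagrangian with a constant coefficient, so its feasibility *on average* can be used. Competing with such mixtures requires a property that we call *no-threshold regret*. It plays the role that no-interval regret plays in Germano et al. (2023), with ranges of multiplier values in place of ranges of episodes.

Table 1 compares the guarantees. Appendix A discusses related works, in particular that of Fikioris and Tardos (2023), from which we take the parameter $\sigma$.

**Table 1.** Competitive ratios with stochastic rewards. † The margin is required at every state-action pair visited by the safe policy.

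| | feedback | one adversarial constraint | two or more | additive loss |
|---|---|---|---|---|
| Germano et al. (2023) | full | $\beta$ | $\beta$ | $\tilde{\mathcal O}(\sqrt T/\rho^2)$ |
| Stradi et al. (2024) | bandit | $\beta$ | $\beta$ | $\tilde{\mathcal O}(\sqrt T/\rho^2)$ |
| Stradi et al. (2025) | bandit | $\beta$ † | $\beta$ † | $\tilde{\mathcal O}(\sqrt T)$ |
| **This work** | bandit | $1-(1+\sqrt\gamma)^{-2}$, optimal | $\beta$, optimal | $\tilde{\mathcal O}(\sqrt T)$ |

## 2 Preliminaries

### 2.1 Constrained Markov Decision Processes

There are $T\ge2$ episodes, $m$ constraints and a finite action set $A$. The finite state set $X$ is split into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. An unknown transition function $P$ leads from each layer to the next. We write $[a..b]$ for a range of integers and $[b]=[1..b]$.

Before episode $t$, the environment picks a distribution over rewards $\tilde r_t\in[0,1]^{X\times A}$ and costs $\tilde g_{t,i}\in[-1,1]^{X\times A}$, $i\in[m]$. This choice may depend on the past. The means are $r_t$ and $g_{t,i}$, and $G_t$ is the matrix with columns $g_{t,i}$. The learner picks a Markov policy $\pi_t$ and follows it from $x_0$. Given the past, the trajectory $(x_k,a_k)_{k=0}^{L-1}$ is independent of the sampled vectors. The learner observes the trajectory and the sampled entries along it.

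Rewards are *stochastic* if $r_t$ does not depend on $t$. Constraint $i$ is *stochastic* if $g_{t,i}$ does not depend on $t$, and *adversarial* otherwise. We let $m_{\mathsf A}$ be the number of adversarial constraints.

### 2.2 Occupancy Measures

Let $q^{P,\pi}(x,a,x')$ be the probability that an episode contains the step $(x,a,x')$. Its marginals are $q^{P,\pi}(x,a)$ and $q^{P,\pi}(x)$. Inner products run over pairs $(x,a)$ with $x\neq x_L$, so every occupancy measure has total mass $L$. An occupancy measure $q$ induces the policy $\pi^q(a|x)=q(x,a)/q(x)$.

The occupancy measures of $P$ form a polytope $\Delta(M)$. For a set $\mathcal P$ of transition functions, $\Delta(\mathcal P)$ collects the occupancy measures of all its members. We write $q_t:=q^{P,\pi_t}$.

### 2.3 Cumulative Regret and Constraint Violation

Let $\bar r$ and $\bar G$ be the averages of $r_t$ and $G_t$ over the episodes. The baseline is
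$$\mathrm{OPT}:=\max\{\bar r^\top q:\ q\in\Delta(M),\ \bar G^\top q\le0\},$$
and $q^*$ is a maximizer. Regret and violation are
$$R_T:=T\cdot\mathrm{OPT}-\sum_{t=1}^Tr_t^\top q_t,\qquad V_t:=\max_{i\in[m]}\sum_{\tau=1}^tg_{\tau,i}^\top q_\tau .$$
Germano et al. (2023) use the sampled vectors in these two sums. With high probability, this changes them by $\tilde{\mathcal O}(L\sqrt T)$.

### 2.4 Feasibility and Stationarity Parameters

We set
$$\rho:=\max_{q\in\Delta(M)}\min_{t\in[T]}\min_{i\in[m]}\,(-g_{t,i}^\top q),\qquad \sigma:=\frac{\min_t r_t^\top q^*}{\max_t r_t^\top q^*},$$
with $\sigma:=1$ if the denominator is zero. We denote by $q^\circ$ a maximizer in the definition of $\rho$, and we assume $\rho\ge0$ throughout. Our algorithm knows none of $\rho$, $\sigma$ and $m_{\mathsf A}$.

## 3 Constrained MDP Optimization Algorithm

Our algorithm, *primal-dual threshold policy search* (PDT-PS), works in phases. In phase $b=0,1,\dots$, the multipliers have $\ell_1$-norm at most $\Lambda=2^b$. The dual player runs exponential weights and rounds each multiplier to a grid. The primal player, T-REPS (Section 4), sees the grid positions before choosing a policy. A phase ends when some constraint accumulates too much cost within it.

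For a confidence level $\delta\in(0,1)$, define
$$\iota:=\ln\frac{14m^2T^3|X|^2|A|}{\delta},\qquad S:=\sqrt{|A|T\iota},\qquad \mathcal E:=40|X|^2S,$$
and let $K:=\lceil m\sqrt T\rceil$ and $\eta:=\frac1L\sqrt{2\ln(m+1)/T}$.

**Algorithm 1 (PDT-PS).** Set $\Lambda\leftarrow1$ and $Y\leftarrow0\in\mathbb R^m$, and start T-REPS. For $t=1,\dots,T$:

1. For each $i\in[m]$, set
$$p_{t,i}=\frac{e^{\eta Y_i}}{1+\sum_{j}e^{\eta Y_j}},\qquad n_{t,i}=\lfloor Kp_{t,i}\rfloor,\qquad\lambda_{t,i}=\frac{\Lambda n_{t,i}}K .$$
2. Give $n_t$ to T-REPS and play the policy $\pi_t$ that it returns.
3. Update T-REPS with the observed entries of the loss
$$\tilde\ell_t(x,a)=\frac{1+\Lambda-\tilde r_t(x,a)+\sum_i\lambda_{t,i}\tilde g_{t,i}(x,a)}{3\Lambda}\in[0,1].$$
4. Set $y_{t,i}=\sum_k\tilde g_{t,i}(x_k,a_k)$ and $Y\leftarrow Y+y_t$.
5. If $\max_iY_i\ge2\mathcal E$, set $\Lambda\leftarrow2\Lambda$ and $Y\leftarrow0$, and restart T-REPS.

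## 4 Adversarial MDP Optimization Algorithm

A *threshold* is a pair $\theta=(i,j)\in\Theta:=[m]\times[0..K+1]$. Episode $t$ lies on side $s_t(\theta):=\mathbb 1\{n_{t,i}\ge j\}$ of $\theta$. The primal player competes with every rule that fixes a threshold and uses one policy on each side.

### 4.1 T-REPS Algorithm

*Threshold relative entropy policy search* (T-REPS) uses the loss estimator of Jin et al. (2020) and runs mirror descent over mixtures of threshold rules.

**Transitions confidence set.** Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$. Let $\bar P_t$ be the empirical transition function, taken to be uniform at unvisited pairs. The set $\mathcal P_t$ contains the transition functions $P'$ such that, for all $k$, $x\in X_k$ and $a\in A$,
$$\|P'(\cdot|x,a)-\bar P_t(\cdot|x,a)\|_1\le\epsilon_t(x,a):=\sqrt{\frac{2|X_{k+1}|\,\iota}{\max\{1,N_t(x,a)\}}}.$$
The set $\Delta(\mathcal P_t)$ is a polytope (Rosenberg and Mansour, 2019). Hence so is
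$$\mathcal Z_t:=\Big\{(\omega_\theta\, q_{\theta,s})_{\theta\in\Theta,\,s\in\{0,1\}}:\ \omega\text{ is a distribution on }\Theta,\ q_{\theta,s}\in\Delta(\mathcal P_t)\Big\}.$$

**Initialization.** Let $D(z\|z')=\sum(z\ln(z/z')-z+z')$, with the sum over coordinates. For $x\in X_k$ and $x'\in X_{k+1}$, let
$$z^{\mathsf u}(\theta,s,x,a,x')=\frac1{|\Theta||X_k||A||X_{k+1}|}.$$
If a phase begins at episode $t$, then $z_t$ minimizes $D(z\|z^{\mathsf u})$ over $\mathcal Z_t$. Visit counts are kept across phases.

**Update.** T-REPS forms $\hat q_t:=\sum_\theta z_t(\theta,s_t(\theta),\cdot)\in\Delta(\mathcal P_t)$ and returns $\pi_t=\pi^{\hat q_t}$. With $\xi:=\sqrt{\iota/(|A|T)}$, it computes
$$U_t(x,a):=\max_{P'\in\mathcal P_t}q^{P',\pi_t}(x,a),\qquad\hat\ell_t(x,a):=\frac{\tilde\ell_t(x,a)\,\mathbb 1\{(x,a)\text{ is visited}\}}{U_t(x,a)+\xi}.$$
It then sets $l_t(\theta,s,x,a,x'):=\mathbb 1\{s=s_t(\theta)\}\,\hat\ell_t(x,a)$ and
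$$z_{t+1}:=\arg\min_{z\in\mathcal Z_{t+1}}\ \xi\langle z,l_t\rangle+D(z\|z_t).$$
This is a convex program of polynomial size, and $U_t$ is computed by dynamic programming.

### 4.2 Threshold Regret

Let $\ell_t$ be the mean of $\tilde\ell_t$ given the past.

**Definition 1 (Threshold regret).** For a phase $I$, a threshold $\theta$ and $q^0,q^1\in\Delta(M)$, let
$$R^{\mathsf P}_I(\theta,q^0,q^1):=\sum_{t\in I}\ell_t^\top\big(q_t-q^{s_t(\theta)}\big).$$

All guarantees of PDT-PS hold on a single *clean event*, defined in Appendix B, which has probability at least $1-\delta$.

**Theorem 1.** *On the clean event, $R^{\mathsf P}_I(\theta,q^0,q^1)\le12|X|^2S$ for every phase $I$, every $\theta\in\Theta$ and all $q^0,q^1\in\Delta(M)$.*

The proof is in Appendix C.

## 5 Theoretical Results

We begin with an inequality that holds in every regime. We then specialize it to stochastic and to adversarial constraints, and we show that the resulting ratios are optimal. Omitted proofs are in Appendix D. Write
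$$\mathcal L_t(q):=r_t^\top q-\lambda_t^\top G_t^\top q .$$

**Theorem 2.** *On the clean event, $V_t\le3\mathcal E\log_2T$ for all $t\in[T]$. Moreover, take any $i\in[m]$, any $q^0,q^1\in\Delta(M)$ and any nonincreasing $f:[0,\infty)\to[0,1]$, possibly chosen in hindsight. Then*
$$\sum_{t=1}^Tr_t^\top q_t\ge\sum_{t=1}^T\mathcal L_t(u_t)-\mathcal E,\qquad\text{where }u_t:=f(\lambda_{t,i})\,q^0+(1-f(\lambda_{t,i}))\,q^1.\tag{2}$$

*Proof sketch.* A nonincreasing $f$ is a mixture of thresholds, so Theorem 1 applies to $u_t$. The two players lose at most $2^b\mathcal E$ in phase $b$. If that phase is completed, its violation yields a surplus of $2^{b+1}\mathcal E$. The net gains of the completed phases pay for all but $\mathcal E$ of the last phase's loss. Since rewards are bounded, there are at most $\log_2T$ phases. ∎

### 5.1 Stochastic Constraints Setting

**Theorem 3.** *If $m_{\mathsf A}=0$, then on the clean event $R_T\le\mathcal E$, for arbitrary rewards.*

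*Proof.* Here $G_t^\top q^*\le0$ for every $t$, so $\mathcal L_t(q^*)\ge r_t^\top q^*$. Apply (2) with $q^0=q^1=q^*$. ∎

This includes the case $\rho=0$, where Slater's condition fails.

### 5.2 Adversarial Constraints Setting

The next lemma selects the function $f$. Up to scaling, $\zeta$ is the multiplier, and $w$ and $c$ are the reward and the cost of $q^*$ in one episode.

**Lemma 1.** *Let $\gamma\in(0,1]$, $\sigma\in[0,1]$, $\alpha=\alpha(\gamma,\sigma)$ and $\mu=(1-\alpha)\sigma$. There is a nonincreasing $f:[0,\infty)\to[0,1]$ such that, for all $\zeta\ge0$, $w\in[\sigma,1]$ and $c\in[-1,1]$,*
$$f(\zeta)(w-\zeta c)+(1-f(\zeta))\,\zeta\gamma\ \ge\ \alpha w-\mu c .$$

For $\sigma\ge\gamma$, the function is $f(\zeta)=\min\{1,\mu/\zeta\}$. The right-hand side does not involve $\zeta$. After summing over episodes, the cost term therefore has the right sign, however the adversary correlates costs with multipliers.

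**Theorem 4.** *Let $\rho>0$. On the clean event, PDT-PS satisfies the following.*

1. *If $m_{\mathsf A}=1$, then $\sum_tr_t^\top q_t\ge\alpha(\gamma,\sigma)\,T\cdot\mathrm{OPT}-\mathcal E$. In particular, with stochastic rewards,*
$$\sum_{t=1}^Tr_t^\top q_t\ge\Big(1-\frac{L}{(\sqrt L+\sqrt\rho)^2}\Big)T\cdot\mathrm{OPT}-\mathcal E .$$
2. *For any $m_{\mathsf A}$ and any $q\in\Delta(M)$, $\sum_tr_t^\top q_t\ge\beta\,T\,\bar r^\top q-\mathcal E$.*

We have $\alpha(\gamma,0)=\beta$, and $\alpha(\gamma,\sigma)>\beta$ whenever $\sigma>0$.

### 5.3 Optimality of the Competitive Ratios

In this subsection, algorithms may know $P$ and observe $r_t$ and $G_t$ in full after each episode. Terms $o(T)$ may depend on $X$, $A$, $m$ and $\rho$, but not otherwise on the instance. We use the following terms.

- An algorithm is *feasible at $\rho$* if $\mathbb E[V_T]\le o(T)$ on all instances with margin $\rho$.
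- It is *best-of-both-worlds at $\rho$* if, in addition, $\mathbb E[R_T]\le o(T)$ on those instances with margin $\rho$ whose rewards and constraints are all stochastic.
- It *has ratio $a$* on a class of instances if its expected reward on that class is at least $aT\cdot\mathrm{OPT}-o(T)$.

With $\delta=1/T$, PDT-PS is best-of-both-worlds at every $\rho$.

**Theorem 5.** *Fix $L$, $\gamma\in(0,1]$, $\sigma\in[0,1]$ and $1\le m_{\mathsf A}\le m$. On the instances with these parameters, an algorithm that is best-of-both-worlds at $\rho=\gamma L$ has ratio at most $\alpha(\gamma,\sigma)$ if $m_{\mathsf A}=1$, and at most $\beta$ if $m_{\mathsf A}\ge2$. This holds even if the algorithm knows $\rho$. For $\sigma=1$, it holds even if the rewards are constant and known.*

Theorems 4 and 5 match for all values of the parameters. Our last result describes what changes if no-regret on stochastic instances is not required.

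**Theorem 6.** *Let $\gamma\in(0,1]$.*

1. *If $m_{\mathsf A}=1$, an algorithm that is not given $\rho$ and is feasible at every positive margin has ratio at most $\alpha(\gamma,\sigma)$.*
2. *With constant known rewards, an algorithm that knows $\rho$ and is feasible at $\rho$ has ratio at most $\frac{2\sqrt\gamma}{1+\sqrt\gamma}$ if $m_{\mathsf A}=1$, and at most $\beta\big(1+\frac2{m_{\mathsf A}-1}\big)$ if $m_{\mathsf A}\ge2$.*
3. *In the setting of item 2 with $m\ge2$, some algorithm that is feasible at $\rho$ has ratio $\beta\big(1+\frac1{16m}\big)$.*

So the drop from order $\sqrt\gamma$ to order $\gamma$ at the second adversarial constraint affects all feasible algorithms. When all $m\ge2$ constraints are adversarial, the best ratio in the setting of item 2 is $\beta(1+\Theta(1/m))$. Requiring no-regret on stochastic instances lowers it to $\beta$, so the best-of-both-worlds property has a strictly positive price. We do not determine the exact ratios in the setting of item 2.

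## A Related Works

**Online learning in CMDPs.** Stradi et al. (2024) extend the guarantees of Germano et al. (2023) to bandit feedback. Stradi et al. (2025) remove $1/\rho$ from the additive terms and compete with the unconstrained optimum, under a stronger notion of margin. They also bound the positive violation under stochastic constraints, which we do not. None of these works obtains a better ratio from stochastic rewards.

**Online learning with constraints.** The primal-dual template follows Immorlica et al. (2022). The ratio $\beta$ for general constraints is due to Castiglioni et al. (2022), and item 2 of Theorem 4 uses their comparator. Stradi et al. (2026) bound the regret in terms of the total deviation of the constraints from a fixed vector, which may be linear in $T$ here. Sinha and Vaze (2024) and Yu et al. (2026) handle adversarial constraints against comparators that are feasible in every round.

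Mannor et al. (2009) show that, in finite games with full feedback, the convex hull of the baseline is asymptotically attainable, and that it cannot be improved with a single constraint. Lemma 1 can be read as giving a supporting hyperplane of that hull. To our knowledge, the resulting ratio had not been computed.

**Approximately stationary knapsacks.** The closest work is that of Fikioris and Tardos (2023). They introduce the stationarity ratio and show that it improves the guarantees for bandits with knapsacks. Their impossibility bound already has a square-root regime, and their improved algorithm is strongest with one resource. Their model has nonnegative consumptions, a known budget, a null action, and a baseline that stops when the budget runs out. Their improved algorithm also needs consumptions of sublinear total variation, and their bounds match only approximately. We allow signed costs with arbitrary variation and an unknown margin, and we obtain exact ratios.

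**Techniques.** Threshold regret is related to regret with time-selection functions (Blum and Mansour, 2007). The proof of Theorem 1 adapts arguments of Rosenberg and Mansour (2019), Jin et al. (2020) and Neu (2015), and we have not optimized its dependence on $|X|$. Doubling a dual parameter when the violation crosses a threshold appears in Chzhen et al. (2023). Paying for larger multipliers with past violation is the idea behind the exponential potential of Sinha and Vaze (2024).

## B Events

Let $\mathbb E_t$ denote expectation given the past and the choices made before episode $t$. Let $\Lambda_t$ be the value of $\Lambda$ used in episode $t$, and set
$$d_t:=\sum_{x,a}q_t(x,a)\min\{1,\epsilon_t(x,a)\}.$$
The *clean event* is that the following hold for all intervals $I\subseteq[T]$ and all $t,i,x,a,\theta,s$.

- **(E1)** $P\in\mathcal P_t$.
- **(E2)** $\sum_{\tau=1}^Td_\tau\le4|X|S$.
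- **(E3)** $\sum_{\tau\in I}\mathbb 1\{s_\tau(\theta)=s,\,P\in\mathcal P_\tau\}\,\big(\hat\ell_\tau(x,a)-\ell_\tau(x,a)\big)\le\iota/\xi=S$.
- **(E4)** $\sum_{\tau\in I}\hat q_\tau^\top(\mathbb E_\tau\hat\ell_\tau-\hat\ell_\tau)\le L\sqrt{T\iota/2}$.
- **(E5)** $\sum_{\tau\in I}\lambda_\tau^\top(y_\tau-G_\tau^\top q_\tau)/\Lambda_\tau\le L\sqrt{2T\iota}$.
- **(E6)** $\sum_{\tau\le t}(g_{\tau,i}^\top q_\tau-y_{\tau,i})\le L\sqrt{2T\iota}$.

**Lemma 2.** *The clean event has probability at least $1-\delta$.*

*Proof.* **(E1).** The empirical distribution of $n$ samples on $d$ points has $\ell_1$-error above $\epsilon$ with probability at most $2^de^{-n\epsilon^2/2}$ (Weissman et al., 2003). For $\epsilon^2=2d\iota/n$, this is at most $2e^{-\iota}$. At unvisited pairs, $\epsilon_t\ge2$. So (E1) fails with probability at most $2T|X||A|e^{-\iota}$.

**(E4)–(E6).** Consider a sum of at most $T$ adapted variables, each lying in a fixed interval of length $h$. By the Azuma–Hoeffding inequality, it deviates from the sum of the conditional means by more than $h\sqrt{T\iota/2}$, in a given direction, with probability at most $e^{-\iota}$. Since $\hat q_t\le U_t$, we have $\hat q_t^\top\hat\ell_t\in[0,L]$. Both $\lambda_t^\top y_t/\Lambda_t$ and $y_{t,i}$ lie in $[-L,L]$. Together, these three events fail with probability at most $(2T^2+mT)e^{-\iota}$.

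**(E2).** The quantity $d_t$ is the conditional mean of $\sum_k\min\{1,\epsilon_t(x_k,a_k)\}\in[0,L]$. We have $\sum_{n=0}^{N-1}\max\{1,n\}^{-1/2}\le2\sqrt N$. By the Cauchy–Schwarz inequality, the realized values therefore sum to at most
$$\sum_k2\sqrt{2|X_{k+1}|\iota}\,\sqrt{|X_k||A|T}\le2\sqrt2\,|X|S .$$
Adding the deviation $L\sqrt{T\iota/2}$ gives (E2), except with probability $e^{-\iota}$.

**(E3).** Suppose $P\in\mathcal P_t$, so that $q:=q_t(x,a)\le U_t(x,a)$. Let $Z\in[0,1]$ be the numerator of $\hat\ell_t(x,a)$. If $q>0$, then
$$\xi\hat\ell_t(x,a)\le\frac{\xi Z}{q+\xi Z}\le\ln\Big(1+\frac{\xi Z}q\Big).$$
Since $\mathbb E_tZ=q\,\ell_t(x,a)$, we get $\mathbb E_te^{\xi\hat\ell_t(x,a)}\le e^{\xi\ell_t(x,a)}$. This also holds if $q=0$, because then $Z=0$ almost surely. Hence the exponential of $\xi$ times the sum in (E3) has mean at most one. By Markov's inequality, each instance of (E3) fails with probability at most $e^{-\iota}$. As $|\Theta|\le4m^2T$, there are at most $8m^2T^3|X||A|$ instances.

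The total failure probability is at most $14m^2T^3|X||A|e^{-\iota}\le\delta$. ∎

## C Omitted Proof of Section 4

**Lemma 3.** *Under (E1), both $\sum_{x,a}|\hat q_t(x,a)-q_t(x,a)|$ and $\sum_{x,a}(U_t(x,a)-q_t(x,a))$ are at most $|X|d_t$.*

*Proof.* Fix $P'\in\mathcal P_t$. Let $\nu_k$ and $\nu_k'$ be the state distributions at layer $k$ when $\pi_t$ is run under $P$ and $P'$. Then
$$\|\nu'_{k+1}-\nu_{k+1}\|_1\le\|\nu'_k-\nu_k\|_1+\sum_{x\in X_k,\,a}q_t(x,a)\|P'(\cdot|x,a)-P(\cdot|x,a)\|_1 .$$
The last norm is at most $2\min\{1,\epsilon_t(x,a)\}$, so $\|\nu'_k-\nu_k\|_1\le2d_t$ for all $k$. The two probabilities of any single state thus differ by at most $d_t$. This gives $|q^{P',\pi_t}(x,a)-q_t(x,a)|\le\pi_t(a|x)d_t$. Each of $\hat q_t(x,a)$ and $U_t(x,a)$ equals $q^{P',\pi_t}(x,a)$ for some $P'\in\mathcal P_t$. Summing over $(x,a)$ proves the claim. ∎

*Proof of Theorem 1.* If $|A|\iota>T$, the regret is at most $LT\le LS$. So assume $|A|\iota\le T$, which gives $|A|\iota\le S$. Put $u_t=q^{s_t(\theta)}$. With all sums over $t\in I$,
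$$R^{\mathsf P}_I=\underbrace{\sum\ell_t^\top(q_t-\hat q_t)}_{\text{(a)}}+\underbrace{\sum(\ell_t-\hat\ell_t)^\top\hat q_t}_{\text{(b)}}+\underbrace{\sum\hat\ell_t^\top(\hat q_t-u_t)}_{\text{(c)}}+\underbrace{\sum(\hat\ell_t-\ell_t)^\top u_t}_{\text{(d)}}.$$

**Bound on (a).** By Lemma 3 and (E2), (a) is at most $4|X|^2S$.

**Bound on (b).** Since $\hat q_t\le U_t$ and $q_t\le U_t$,
$$\hat q_t^\top(\ell_t-\mathbb E_t\hat\ell_t)=\sum_{x,a}\hat q_t\,\ell_t\,\frac{U_t+\xi-q_t}{U_t+\xi}\le|X|d_t+\xi|X||A| .$$
Using (E2), (E4) and $\xi|A|T=S$, we find that (b) is at most $4|X|^2S+|X|S+LS$.

**Bound on (c).** Let $z^*$ put weight one on $\theta$, with components $q^0$ and $q^1$. By (E1), $z^*\in\mathcal Z_t$ for every $t\in[T]$. Moreover, (c) equals $\sum\langle z_t-z^*,l_t\rangle$.

Let $z_t':=z_te^{-\xi l_t}$, coordinatewise. Expanding the divergences gives
$$\xi\langle z_t-z^*,l_t\rangle=D(z^*\|z_t)-D(z^*\|z_t')+D(z_t\|z_t').$$
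Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and $\hat q_t(x,a)\hat\ell_t(x,a)\le1$,
$$D(z_t\|z_t')\le\frac{\xi^2}2\sum_{x,a}\hat q_t(x,a)\hat\ell_t(x,a)^2\le\frac{\xi^2}2\sum_{x,a}\hat\ell_t(x,a).$$

Within a phase, $z_{t+1}$ is the Bregman projection of $z_t'$ onto $\mathcal Z_{t+1}$. So $D(z^*\|z_{t+1})\le D(z^*\|z_t')$, and the divergences telescope. At the first episode of the phase, similarly,
$$D(z^*\|z_t)\le D(z^*\|z^{\mathsf u})\le2L\ln(|\Theta||X|^2|A|)\le2L\iota,$$
because $z^*$ and $z^{\mathsf u}$ both have mass $2L$.

Every episode lies on side $1$ of the threshold $(1,0)$, so (E3) gives $\sum_{t\in I}\hat\ell_t(x,a)\le T+\iota/\xi$. Therefore
$$\text{(c)}\le\frac{2L\iota}\xi+\frac\xi2|X||A|\Big(T+\frac\iota\xi\Big)\le2LS+|X|S .$$

**Bound on (d).** Multiply (E3) by $q^s(x,a)$ and sum over $s,x,a$. This shows that (d) is at most $2LS$.

The total is $(8|X|^2+2|X|+5L)S$. This is at most $12|X|^2S$, because $L\le|X|$ and $|X|\ge2$. ∎

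## D Omitted Proofs of Section 5

### D.1 The Lagrangian Inequality and the Violation

*Proof of Theorem 2.* Fix a phase $I$ with cap $\Lambda$, and let $Y_I^+:=\max\{0,\max_j\sum_{t\in I}y_{t,j}\}$.

**Primal player.** Put $f_j=f(\Lambda j/K)$ for $j\in[0..K]$, together with $f_{-1}=1$ and $f_{K+1}=0$. The numbers $\omega_j=f_{j-1}-f_j$, $j\in[0..K+1]$, form a distribution with $\sum_{j>n}\omega_j=f_n$. Hence $u_t=\sum_j\omega_j\,q^{s_t(i,j)}$ for all $t\in I$.

Every $q\in\Delta(M)$ satisfies $3\Lambda\,\ell_t^\top q=(1+\Lambda)L-\mathcal L_t(q)$. Averaging Theorem 1 over $j$ therefore gives
$$\sum_{t\in I}\mathcal L_t(q_t)\ge\sum_{t\in I}\mathcal L_t(u_t)-36\Lambda|X|^2S.\tag{3}$$

**Dual player.** The vector $p_t$ comes from exponential weights on $m+1$ experts with gains $0,y_{t,1},\dots,y_{t,m}\in[-L,L]$. By Cesa-Bianchi and Lugosi (2006, Theorem 2.2), its regret is at most $\ln(m+1)/\eta+\eta L^2T/2\le L\sqrt{2T\iota}$. Thus
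$$\sum_{t\in I}p_t^\top y_t\ge Y_I^+-L\sqrt{2T\iota}.$$
Replacing $p_t$ by $\lambda_t/\Lambda$ costs at most $TmL/K\le L\sqrt T$. With (E5), we obtain
$$\sum_{t\in I}\lambda_t^\top G_t^\top q_t\ge\Lambda\big(Y_I^+-4L\sqrt{T\iota}\big).\tag{4}$$

**Summing over phases.** Adding (3) and (4) gives
$$\sum_{t\in I}r_t^\top q_t\ge\sum_{t\in I}\mathcal L_t(u_t)+\Lambda(Y_I^+-\mathcal E).\tag{5}$$
Let $B$ be the phase containing episode $T$. Every phase $b<B$ has $Y_I^+\ge2\mathcal E$. So the last terms of (5) sum to at least $\sum_{b<B}2^b\mathcal E-2^B\mathcal E=-\mathcal E$. This proves (2).

**Violation.** Since $\rho\ge0$, we have $\mathcal L_t(q^\circ)\ge0$. If $B\ge1$, apply (5) to phase $B-1$ with $u_t=q^\circ$ to get $2^{B-1}\mathcal E\le LT$. As $\mathcal E\ge4L\sqrt T$, this gives $B+1\le\log_2T$. The same bound holds if $B=0$.

The realized cost of a constraint over any prefix of a phase is at most $2\mathcal E+L$. By (E6),
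$$V_t\le(2\mathcal E+L)\log_2T+L\sqrt{2T\iota}\le3\mathcal E\log_2T.\qquad∎$$

### D.2 Analysis with Adversarial Constraints

*Proof of Lemma 1.* Let $\zeta_0=1/(1+\gamma)$. Set $f(\zeta)=1$ for $\zeta\le\mu$ and $f(\zeta)=\mu/\zeta$ for $\zeta>\mu$, with one exception: if $\sigma<\gamma$, set $f(\zeta)=\alpha$ on $(\mu/\alpha,\zeta_0]$. When $\sigma<\gamma$, Equation (1) gives
$$\frac\mu{\zeta_0}=\frac\sigma{1+\sigma}=\alpha(1+\gamma)-\gamma\le\alpha.\tag{6}$$
So $f$ is nonincreasing in both cases. Since $|c|\le1$, it suffices to show that
$$F:=(f(\zeta)-\alpha)w+(1-f(\zeta))\zeta\gamma-|\zeta f(\zeta)-\mu|\ge0 .$$

If $\zeta\le\mu$, then $F\ge(1-\alpha)\sigma-\mu=0$.

On the exceptional interval, (6) gives $F=\mu-\zeta(\alpha(1+\gamma)-\gamma)=\mu(1-\zeta/\zeta_0)\ge0$.

Elsewhere $F=(\mu/\zeta-\alpha)w+(\zeta-\mu)\gamma$, which is nonnegative if $\mu/\zeta\ge\alpha$. If $\mu/\zeta<\alpha$, then $w\le1$ gives $F\ge\varphi(\zeta)-\alpha$, where $\varphi(\zeta):=\mu/\zeta+(\zeta-\mu)\gamma$. Two cases remain.

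- If $\sigma\ge\gamma$, then $\sqrt{\mu\gamma}=\sqrt{\gamma\sigma}/(1+\sqrt{\gamma\sigma})$. By the AM–GM inequality,
$$\varphi(\zeta)\ge2\sqrt{\mu\gamma}-\mu\gamma=1-(1-\sqrt{\mu\gamma})^2=\alpha .$$
- If $\sigma<\gamma$, then $\zeta>\zeta_0$. The function $\varphi$ is nondecreasing on $[\zeta_0,\infty)$, because $\mu/\zeta_0^2=\sigma(1+\gamma)/(1+\sigma)\le\gamma$. Hence
$$\varphi(\zeta)\ge\varphi(\zeta_0)=\frac\sigma{1+\sigma}+\frac\gamma{(1+\gamma)(1+\sigma)}=\alpha.\qquad∎$$

*Proof of Theorem 4.* **Item 1.** Let $i$ be the adversarial constraint and $v=\max_tr_t^\top q^*$. If $v=0$, there is nothing to prove. Otherwise set
$$\zeta_t=\frac{L\lambda_{t,i}}v,\qquad w_t=\frac{r_t^\top q^*}v\in[\sigma,1],\qquad c_t=\frac{g_{t,i}^\top q^*}L\in[-1,1].$$
Take $f$ from Lemma 1 and let $u_t=f(\zeta_t)q^*+(1-f(\zeta_t))q^\circ$. This has the form required in (2).

Both $q^*$ and $q^\circ$ satisfy every stochastic constraint in every episode. Also, $r_t^\top q^\circ\ge0$ and $g_{t,i}^\top q^\circ\le-\gamma L$. Therefore
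$$\mathcal L_t(u_t)\ge v\big[f(\zeta_t)(w_t-\zeta_tc_t)+(1-f(\zeta_t))\zeta_t\gamma\big]\ge\alpha\,r_t^\top q^*-\mu vc_t .$$
Feasibility of $q^*$ gives $\sum_tc_t\le0$. Summing over $t$ and applying (2) proves the claim.

**Item 2.** The point $u=\beta q+(1-\beta)q^\circ$ satisfies $g_{t,i}^\top u\le\beta L-(1-\beta)\rho=0$ for all $t$ and $i$. So $\mathcal L_t(u)\ge\beta\,r_t^\top q$. Apply (2) with $q^0=q^1=u$. ∎

### D.3 Impossibility Results

All instances below are noiseless and have one state per layer, with the same actions, rewards and costs at every layer. We divide all totals by $L$. The *mass* of an action is the expected number of times it is played, divided by $L$.

Each instance has a *safe* action with reward $0$ and, unless stated otherwise, cost $-\gamma$ on every constraint. In the first episode, no action costs less than $-\gamma$ on the first constraint. The margin is then exactly $\gamma L$. To reach given values of $m$ and $m_{\mathsf A}$, we add constraints with constant cost $-1$ and copies of an adversarial constraint.

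*Proof of Theorem 5.* Take $c\in(0,1]$, $\kappa=\gamma/(\gamma+c)$ and $\varepsilon\in(0,1-\kappa)$. Consider the following stationary instance. Its second constraint is present only when $m_{\mathsf A}\ge2$.

| action | reward $r$ | cost $g_1$ | cost $g_2$ |
|---|---|---|---|
| safe | $0$ | $-\gamma$ | $-\gamma$ |
| neutral | $\kappa+\varepsilon$ | $0$ | $0$ |
| risky | $1$ | $c$ | $-1$ |

The quantity $r-g_1/(\gamma+c)$ equals $\kappa+\varepsilon$ for the neutral action and $\kappa$ for the other two. The neutral action is feasible, so $\mathrm{OPT}\ge\kappa+\varepsilon$. If $n$ is the total mass of the other two actions, it follows that
$$\varepsilon n\le\mathbb E[R_T]+\frac{\mathbb E[V_T]}{\gamma+c}\le o(T).$$
Consequently, for as long as an instance agrees with this one, the algorithm puts mass $o(T)$ on non-neutral actions.

**One adversarial constraint.** Let $c=\min\{1,\sqrt{\gamma/\sigma}\}$, with $c=1$ if $\sigma=0$. Follow the stationary instance for $T_1=\lfloor T/(1+c)\rfloor$ episodes. Afterwards, multiply all rewards by $\sigma$ and give the risky action cost $-1$.

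Since $cT_1\le T-T_1$, always playing the risky action is feasible. It is the unique optimum, so the stationarity parameter is $\sigma$, and $T\cdot\mathrm{OPT}=T_1+\sigma(T-T_1)$. The learner collects at most $(\kappa+\varepsilon)T_1+\sigma(T-T_1)+o(T)$. Letting $T\to\infty$ and then $\varepsilon\to0$, its ratio is at most
$$\frac{\kappa+\sigma c}{1+\sigma c}=1-\frac c{(\gamma+c)(1+\sigma c)}=\alpha(\gamma,\sigma).\tag{7}$$

**Two adversarial constraints.** Let $c=1$, so that $\kappa=\beta$, and let $T$ be even. Follow the stationary instance for $T/2$ episodes. Afterwards, multiply all rewards by $\sigma$ and change the risky costs from $(1,-1)$ to $(-1,1)$. The risky action is again the unique optimum, and $T\cdot\mathrm{OPT}=(1+\sigma)T/2$.

In the first half, the learner earns at most $(\beta+\varepsilon)T/2+o(T)$, and its expected cost on the second constraint is at least $-o(T)$. By feasibility, its expected cost on that constraint in the second half is at most $o(T)$.

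In the second half, every action has reward at most $\sigma\big(\beta+\varepsilon+g_2/(1+\gamma)\big)$, where $g_2$ is its current cost. The total reward is thus at most $(\beta+\varepsilon)(1+\sigma)T/2+o(T)$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 6, items 1 and 2.* **One adversarial constraint.** Use the instance above without the neutral action. Let $n$ be the risky mass in the first $T_1$ episodes. The learner collects at most $n+\sigma(T-T_1)$.

Consider the alternative continuation in which every action costs $-\gamma'$ after episode $T_1$, where $0<\gamma'\le\gamma$. It has margin $\gamma'L$. Feasibility on it requires
$$(\gamma+c)n\le\gamma T_1+\gamma'(T-T_1)+o(T).$$

For item 1, $\gamma'$ can be arbitrarily small. This gives $n\le\kappa T_1+o(T)$, and (7) follows.

For item 2, take $\gamma'=\gamma$, $\sigma=1$ and $c=\sqrt\gamma$. Then $\mathrm{OPT}=1$, and the ratio is at most
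$$\frac\gamma{\gamma+c}+\frac c{1+c}=\frac{2\sqrt\gamma}{1+\sqrt\gamma}.$$

**Several adversarial constraints.** Let $T$ be even. Besides the safe action, take actions $a_2,\dots,a_{m_{\mathsf A}}$ with reward $1$. In the first half, $a_j$ costs $-1$ on constraint $j$ and $+1$ on the other constraints in $[m_{\mathsf A}]$. Let $n_j$ be its mass in that half.

Consider the continuation in which all these costs become $-\gamma$. Feasibility for constraint $1$ gives $\sum_jn_j\le\beta T+o(T)$. So some $j$ has $n_j\le\beta T/(m_{\mathsf A}-1)+o(T)$.

Now continue instead by negating the costs of $a_j$ on the constraints in $[m_{\mathsf A}]$, and changing nothing else. Then $a_j$ is feasible and $\mathrm{OPT}=1$. If $W$ is the learner's expected reward, its expected cost on constraint $j$ equals $(1+\gamma)W-\gamma T-2n_j$. This must be at most $o(T)$, so
$$W\le\beta T+2n_j+o(T)\le\beta\Big(1+\frac2{m_{\mathsf A}-1}\Big)T+o(T).\qquad∎$$

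### D.4 The Price of the Best-of-Both-Worlds Property

*Proof of Theorem 6, item 3.* Assume that $4$ divides $T$, since rounding changes only constants. Let $q^\sharp$ maximize $r^\top q$ over $\Delta(M)$, and let $v=r^\top q^\sharp$. Set $\varepsilon=1/(8m)$ and
$$Q=\{q\in\Delta(M):r^\top q\ge(1-\varepsilon)v\}.$$

Online gradient descent has regret $\mathcal O(\sqrt T)$ for Lipschitz convex losses on a compact convex set (Zinkevich, 2003). Run one copy on $\Delta(M)$ with losses $q\mapsto\max_ig_{t,i}^\top q$. Its iterates $b_t$ satisfy $\sum_tg_{t,i}^\top b_t\le-\rho T+\mathcal O(\sqrt T)$ for every $i$. For each $i$, run another copy on $Q$ with losses $g_{t,i}$, and call its iterates $h_{t,i}$.

For $t\le3T/4$, play
$$q_t=\frac\beta2q^\sharp+\frac\beta{2m}\sum_{i=1}^mh_{t,i}+(1-\beta)b_t .$$
Then compute
$$H=\min_i\sum_{t\le3T/4}(L-g_{t,i}^\top h_{t,i})\in[0,3LT/2],\qquad\chi=\frac{\beta H}{mLT}.$$
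In the last quarter, play $q_t=(\beta+\chi)q^\sharp+(1-\beta-\chi)b_t$. This is a convex combination, since $\chi\le3\beta/4$ and $\beta\le1/2$.

The total cost of any constraint is at most
$$\beta LT-\frac{\beta H}{2m}+2L\chi\cdot\frac T4-(1-\beta)\rho T+\mathcal O(\sqrt T)=\mathcal O(\sqrt T).$$
The total reward is at least $\beta(1-\varepsilon/2)vT+\chi vT/4$. We distinguish two cases.

- If $q^*\notin Q$, then $\mathrm{OPT}\le(1-\varepsilon)v$. The reward is then at least $\beta(1+\varepsilon/2)\,T\cdot\mathrm{OPT}$.
- If $q^*\in Q$, we use its feasibility. Episode costs are at least $-L$, so $\sum_{t\le3T/4}g_{t,i}^\top q^*\le LT/4$ for all $i$. Hence $H\ge LT/2-\mathcal O(\sqrt T)$. The reward is then at least $\beta\big(1-\frac\varepsilon2+\frac1{8m}\big)vT-\mathcal O(\sqrt T)$.

In both cases the reward is at least $\beta\big(1+\frac1{16m}\big)T\cdot\mathrm{OPT}-\mathcal O(\sqrt T)$. ∎
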